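# Nearly optimal estimation of log-concave normalizing constants from polynomially many posterior draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Petris and Tardella (2007) estimate a normalizing constant from posterior draws and one further density evaluation per draw. They prove that the variance is finite in dimension one, under tail conditions. We first obtain bounded and exactly unbiased weights at the same cost, in any dimension $n$, for every density that is continuous and positive at a known point. We then determine, up to a factor $n^{o(1)}$, the cost of a variance that does not grow with $n$. For standardized log-concave densities, an annealed harmonic mean estimator has bounded relative variance with $O(n^3\log^3 n)$ evaluations per draw. Our main result is that no estimator does essentially better. Given any polynomial number of exact independent draws, together with their density values, a relative error $\varepsilon$ that is at least inverse polynomial still requires $n^{3-o(1)}/\varepsilon^2$ further evaluations in the worst case.

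Key Words: Normalizing constant; Generalized Harmonic Mean; Inflated density; Log-concavity; Annealing; Lower bounds.

## 1 Introduction

Let $g\ge 0$ be a function on $\mathbb R^n$ that can be evaluated pointwise. We want to estimate

$$c=\int g(\theta)\,d\theta\in(0,\infty)$$

with the help of draws from $\tilde g=g/c$. In Bayesian work $c$ is the marginal likelihood, and the draws are usually already at hand.

The harmonic mean of Newton and Raftery (1994) and its generalization by Gelfand and Dey (1994) recycle these draws, but their variance may be infinite. Petris and Tardella (2007) build the auxiliary function of the estimator by inflating $g$. Their central limit theorem needs a finite variance. They establish this for $n=1$ and continuous positive $g$ that is either log-Lipschitz, or log-concave with an exponential moment condition. Wang et al. (2020) develop variants of the method. The truncated estimator of Metodiev et al. (2025) has finite variance when $1/g$ is integrable on a chosen ellipsoid, and relative variance of order $\sqrt n$ for Gaussian targets.

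None of these results controls the error uniformly over log-concave targets. Annealing does so with about $n^3/\varepsilon^2$ evaluations, and it needs no posterior sample (Cousins and Vempala, 2018; Kook and Vempala, 2025). One may hope that a large sample removes most of this cost.

The published lower bounds that we know leave this possibility open. Eldan (2011) allows draws but no further evaluations. Ge et al. (2020) allow evaluations but no draws, and their bound is nearly linear in $n$. The nearly quadratic bounds of Rademacher and Vempala (2008) and Vempala (2026) also exclude draws. They use parallelotopes, which can be learned from a sample (Frieze et al., 1996).

We prove that polynomially many draws do not lower the exponent 3, and that a harmonic mean estimator attains it. Section 2 removes the conditions for finite variance. Section 3 states the high-dimensional results, which are proved in Sections 4 and 5.

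## 2 Generalized harmonic mean estimators

A *rule* receives $\theta\sim\tilde g$, evaluates $g$ at no more than $m$ further points, and returns a weight $W$. The points may be chosen adaptively and at random. The rule is *exact* at $g$ if $EW=1/c$.

For an exact rule, $h(\theta)=g(\theta)E[W\mid\theta]$ integrates to one, so $g+kh$ has mass $c+k$. Independent repetitions give the Generalized Harmonic Mean (GHM) estimator $\hat c=T/\sum_{j\le T}W_j$. If $A^2=\mathrm{Var}(cW)$ is finite, then, as in Theorem 2 of Petris and Tardella (2007),

$$\sqrt T\,(\hat c/c-1)\Longrightarrow N(0,A^2).\tag{1}$$

Their rule has $m=1$ once $g(0)$ is known. At this cost no condition on the tails, the shape or the support is needed.

**Theorem 1.** *Let $n\ge1$, and let $g$ be continuous and positive at $0$. Let $I$ be the indicator of $\{g>g(0)/2\}$, let $s_n$ be the area of the unit sphere, and let $\sigma=\pm1$ be an independent fair sign. Then*

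$$W=\frac{2\sigma\,I(\theta)\,\{1-I(2^\sigma\theta)\}}{s_n\log 2\;|\theta|^n\,g(\theta)}$$

*is bounded and exact. In particular (1) holds.*

Proof - We have $I=1$ on some ball $\{|\theta|\le 2a\}$. Hence $W=0$ unless $|\theta|>a$ and $g(\theta)>g(0)/2$, so $W$ is bounded. The function $I$ is integrable, and $d\theta/|\theta|^n$ is invariant under dilations. Substituting $2\theta$ for $\theta$ in the term $\sigma=-1$ gives a Frullani integral:

$$c\,s_n\log2\;EW=\int_{|\theta|>a}\frac{I(\theta)-I(2\theta)}{|\theta|^n}\,d\theta=\int_{a<|\theta|\le2a}\frac{d\theta}{|\theta|^n}=s_n\log 2.\qquad\diamond$$

## 3 Error control in high-dimensional problems

A finite variance can still be enormous when $n$ is large. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The letter $C$ denotes positive constants whose value may change.

For $R\ge1$, let $\mathcal L_n(R)$ be the class of log-concave $g$ such that

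$$E_{\tilde g}|\theta|^2\le R^2n,\qquad \gamma(H)\ge0.9,\quad\text{where } H=\{g\ge e^{-10n}\sup g\}.$$

Members of this class need not be smooth or everywhere positive.

**Remark 1.** For $n\ge2$, every log-concave density belongs to $\mathcal L_n(C\log n)$ after centering, whitening and dilation by $C\log n$. To see this, let $\tilde g$ have mean zero and identity covariance, and put $V=\log(\sup g/g)$. Then $V(0)\le EV(\theta)\le n$ (Bobkov and Madiman, 2011). By convexity, the gauge of $H$ satisfies $\|x\|_H\le1+V(x)/(9n)$, so $E\|\theta\|_H\le2$. Corollary 1.6 of Bizeul and Klartag (2025) gives $\int\|x\|\,d\gamma\le C\log n\;E\|\theta\|$ for every gauge. Markov's inequality completes the argument.

**Theorem 2.** *For all $n\ge1$ and $R\ge1$ there is an explicit rule with $m\le CR^2n^3\log^3(3nR)$ that has the following properties, with $C$ absolute.*

1. *It is nonnegative, bounded and exact at every $g$ that is bounded away from zero on $\{|\theta|\le1/n\}$.*
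2. *It is exact and has $A^2\le C$ at every $g\in\mathcal L_n(R)$.*

On $\mathcal L_n(2)$, relative error $\varepsilon$ therefore costs $O(\varepsilon^{-2})$ draws and $O(\varepsilon^{-2}n^3\log^3n)$ evaluations. Our main theorem shows that this is nearly optimal among all estimators, whether biased or not.

**Theorem 3.** *Fix $\eta\in(0,1)$ and $D\ge1$. Let $n\ge n_0(\eta,D)$ and $n^{-D}\le\varepsilon\le1/2$. Suppose an estimator receives $T\le n^D$ independent draws from $\tilde g$ and the values of $g$ at them. It may then evaluate $g$ exactly at no more than $Q$ further points, chosen adaptively and at random. If*

$$\Pr\{|\hat c/c-1|\le\varepsilon\}\ge2/3\quad\text{for every }g\in\mathcal L_n(2),$$

*then $Q\ge n^{3-\eta}/\varepsilon^2$.*

Petris and Tardella pose the problem of minimizing $A^2$ over the auxiliary function. Together with Theorem 2, the following corollary gives the best worst-case variance per evaluation on $\mathcal L_n(2)$, up to a factor $n^{o(1)}$.

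**Corollary 1.** *Fix $\eta$ and $D$ as above, and let $n$ be large. Every rule with $1\le m\le n^D$ that is exact on $\mathcal L_n(2)$ satisfies $m\sup_{\mathcal L_n(2)}A^2\ge n^{3-\eta}$.*

Proof - Suppose not. Take $\varepsilon=n^{-D}$ and $T=1+\lfloor27\sup A^2/\varepsilon^2\rfloor$. By Chebyshev's inequality the GHM estimator has the accuracy required in Theorem 3. It uses polynomially many draws and $mT<n^{3-\eta/2}/\varepsilon^2$ evaluations, which is a contradiction. $\diamond$

## 4 Investigation of an annealed GHM estimator

The rule is annealed importance sampling (Neal, 2001) run backwards from the draw, as in Burda et al. (2015). It follows the Gaussian path of Cousins and Vempala (2018).

### 4.1 The transition kernel

Put $g_\beta(x)=g(x)e^{-\beta|x|^2/2}$, with integral $c_\beta$ and normalized law $\pi_\beta$. Let $s=(1+\beta)^{-1/2}$ and $z=1-1/(2n)$.

The kernel $P_\beta$ stays in place with probability $1/2$. Otherwise it draws $u\sim N(0,s^2I)$ and a fair sign, and proposes $x'=u+z^{\pm1}(x-u)$. It accepts with probability $\min\{1,z^{\pm n}g_\beta(x')/g_\beta(x)\}$. This is a variant of the stretch move of Goodman and Weare (2010). It is reversible for $\pi_\beta$ and needs at most one evaluation.

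**Lemma 1.** *If $g\in\mathcal L_n(R)$ and $\beta>0$, the spectral gap of $P_\beta$ is at least $\beta/\{Cn^2(1+\beta)\}$.*

Proof - The convex set $H$ contains the unit ball, because a half-space at distance at most one from the origin has Gaussian measure below $0.9$. So with probability at least $0.85$ we have $u\in H$ and $|u|^2\le20ns^2$. In that case $g_\beta(u)\ge e^{-20n}\sup g$. By log-concavity, the contraction towards $u$ is then accepted with probability at least $e^{-10}/2$, from every $x$.

If $|x-y|\le s/(20n)$, the contraction proposals from $x$ and $y$ are Gaussians at total variation distance at most $0.05$. Hence $P_\beta(x,\cdot)$ and $P_\beta(y,\cdot)$ share a mass of at least some absolute $\kappa>0$.

Let $\pi_\beta(F)\le1/2$. Let $S_1\subset F$ and $S_2\subset F^c$ consist of the points that change side with probability below $\kappa/2$, and let $S_3$ be the rest. Then $\mathrm{dist}(S_1,S_2)\ge s/(20n)$, and the stationary flow out of $F$ is at least $\kappa\pi_\beta(S_3)/4$. For any partition into three sets, Cousins and Vempala (2014) prove

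$$\pi_\beta(S_3)\ge C^{-1}\sqrt\beta\,\mathrm{dist}(S_1,S_2)\,\pi_\beta(S_1)\pi_\beta(S_2).$$

Either $\pi_\beta(S_3)\ge\pi_\beta(F)/2$, or $\pi_\beta(S_1)\ge\pi_\beta(F)/2$ and $\pi_\beta(S_2)\ge1/4$. In both cases the flow is at least $\sqrt\beta s\,\pi_\beta(F)/(Cn)$. The gap is at least half the squared conductance (Lawler and Sokal, 1988). $\diamond$

### 4.2 Proof of Theorem 2

Let $\lambda=\log(3nR)$ and $\beta_j=R^{-2}\{(1+\frac1{n\lambda})^j-1\}$. Let $\ell\le Cn\lambda^2$ be the first index with $\beta_\ell\ge2n^3$. We write $g_j,c_j,\pi_j,P_j$ for the objects at $\beta_j$. Let $\pi_{\ell+1}$ be the density of $N(0,I/\beta_\ell)$ conditioned on $\{|x|\le1/n\}$, an event of probability at least $1/2$.

Set $X_0=\theta$. For $1\le j\le\ell$, obtain $X_j$ from $X_{j-1}$ by $N_j=\lceil Cn^2\lambda(1+1/\beta_j)\rceil$ steps of $P_j$. Return

$$W=\frac{\pi_{\ell+1}(X_\ell)}{g_\ell(X_\ell)}\prod_{j<\ell}\frac{g_{j+1}(X_j)}{g_j(X_j)}.$$

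Since $R^2\beta_j\ge j/(n\lambda)$, we have $\sum N_j\le CR^2n^3\lambda^3$.

With $w_j=\pi_{j+1}/\pi_j$ we have $cW=\prod_{j\le\ell}w_j(X_j)$. By induction, the law of $X_j$ weighted by $\prod_{i<j}w_i(X_i)$ is $\pi_j$. This gives exactness. Boundedness follows from $g_{j+1}\le g_j$ and the lower bound on $g$. This proves part 1.

Now let $g\in\mathcal L_n(R)$. For $a>1$, log-concavity gives $g(ax)\le e^{10n(a-1)}g(x)$. Together with Jensen's inequality this yields

$$\tfrac12(1-a^{-2})\beta E_{\pi_\beta}|x|^2\le\log(c_{\beta/a^2}/c_\beta)\le n\log a+10n(a-1).$$

Letting $a\downarrow1$ gives $\beta E_{\pi_\beta}|x|^2\le11n$. Also $E_{\pi_\beta}|x|^2\le R^2n$, since this moment decreases in $\beta$. With $\Delta_j=\beta_{j+1}-\beta_j$ we get $\Delta_jE_{\pi_j}|x|^2\le12/\lambda$. By Jensen's inequality again, $w_j\le c_j/c_{j+1}\le C$ for $j<\ell$.

Since $H$ contains the unit ball, $g\ge e^{-10}g(0)$ on $\{|x|\le1/n\}$, so part 1 applies. For the same reason $g(x)\le g(0)e^{10n|x|}$ everywhere. Hence $c_\ell\le Cg(0)(2\pi/\beta_\ell)^{n/2}$ and $w_\ell\le C$.

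The Brascamp–Lieb inequality $\mathrm{Var}_{\pi_\beta}f\le\beta^{-1}E_{\pi_\beta}|\nabla f|^2$ gives

$$\sum_{j=1}^{\ell-1}\mathrm{Var}_{\pi_j}w_j\le\frac C\lambda\sum_{j=1}^{\ell-1}\frac{\Delta_j}{\beta_j}\le\frac C\lambda\sum_{j=1}^{\ell-1}\Big(\frac1{n\lambda}+\frac1j\Big)\le C.$$

Let $f_j$ be the density, relative to $\pi_j$, of the law of $X_j$ weighted by $\prod_{i<j}w_i(X_i)^2$. Let $\bar f_j$ be its mean. Then $f_0=1$ and

$$f_{j+1}=P_{j+1}^{N_{j+1}}(f_jw_j),\qquad\bar f_{j+1}=E_{\pi_j}[f_jw_j^2].$$

Let the constant $C_0$ bound all the $w_j$. We claim that $\|f_j-\bar f_j\|_{L^2(\pi_j)}\le\bar f_j/(2C_0^2\ell)$.

If this holds for $j$, then $|\bar f_{j+1}/\bar f_j-E_{\pi_j}w_j^2|\le1/(2\ell)$. So $\bar f_{j+1}\ge\bar f_j/2$ and $\|f_jw_j\|_{L^2(\pi_{j+1})}\le C\bar f_{j+1}$. Lemma 1, laziness and the choice of $N_{j+1}$ give the claim for $j+1$. Finally,

$$E(cW)^2=E_{\pi_\ell}[f_\ell w_\ell^2]\le\prod_{j=0}^\ell\Big(E_{\pi_j}w_j^2+\frac1{2\ell}\Big)\le C.\qquad\diamond$$

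## 5 Investigation of the lower bound

We construct two random targets on the closed unit ball $B$. Their constants differ because of random fields that act only near the unit sphere. Near a draw, the fields look the same under both laws, so an estimator must visit about $n/\varepsilon^2$ other locations. A random polytope makes each such visit cost about $n^2$ evaluations.

Throughout this section $n$ is large, constants may depend on $\eta$ and $D$, and

$$Q=\lceil n^{3-\eta}/\varepsilon^2\rceil,\quad L=\lceil n^{\eta/200}\rceil,\quad\psi=n/L^{35},\quad t=L^5,\quad d=L^{-4},\quad\rho=n^{-50D}.$$

We fix an even integer $r$, independent of $n$, with $L^{-r}\le\rho^3$. A quantity is *negligible* if it is $O(e^{-L/C})$. Multiplying by a polynomial in $n$ preserves this property.

Let $\bar\Phi$ be the standard normal tail. For $x,y\in B$ and $u>0$,

$$\gamma\{a: a\cdot x>u,\ a\cdot y>u\}\le\bar\Phi(2u/|x+y|)\le\bar\Phi(u)\,e^{-u^2|x-y|^2/8}.\tag{2}$$

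The second inequality holds because $|x+y|^2\le4-|x-y|^2$ and $e^{u^2/2}\bar\Phi(u)$ is decreasing.

### 5.1 The cost of moving away from the draws

Let $M=\lceil\psi/\bar\Phi(t)\rceil$, let $a_1,\dots,a_M$ be independent with law $\gamma$, and set

$$P=\{x:a_i\cdot x\le t\text{ for all }i\}.$$

Put $q=\psi/t^{11}$, $t_1=t+6/t$, and $w(u)=\min\{1,2/(t|u-t_1|)\}^{2t^2}$. Note that $w(u)\le4^{-t^2}$ for $u\le t+2/t$.

**Lemma 2.** *There are a function $K$ on $\mathbb R^n\times\mathbb C^n$, a probability measure $\pi$ on $\mathbb C^n$, and a number $\mu\ge\bar\Phi(t)/(Ct)$ with the following properties. For all $z$, $\int K(a,z)\,\gamma(da)=\mu$. For every unit vector $x$ and every family of at most $e^{t^2}/3$ Borel sets $F$, the inequalities*

$$\Big|\int_FK(a,z)\,\gamma(da)\Big|\le C_1\Big(\int_Fw(a\cdot x)\,\gamma(da)+e^{-q}\Big),\qquad C_1=4e^3,\tag{3}$$

*hold simultaneously on a set of $z$ of $\pi$-measure at least $\frac14e^{-2\psi/t^2}$.*

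Proof - Let $\omega$ be a sum of $2t^2$ independent uniform variables on $[-t,t]$, and put $\Omega=2t^3$. With the bilinear dot product, define

$$b(u)=Ee^{i\omega(u-t_1)}=\mathrm{sinc}(t(u-t_1))^{2t^2},\qquad K(a,z)=Ee^{i\omega(a\cdot z-t_1)+\omega^2(z\cdot z-1)/2}.$$

Gaussian integration gives $\int K\,d\gamma=\mu:=Eb(N)$, with $N$ standard normal. We have $b\ge1/C$ within $t^{-2}$ of $t_1$, so $\mu\ge\bar\Phi(t)/(Ct)$.

The function $\mathrm{sinc}(y)=\frac12\int_{-1}^1e^{ivy}dv$ and all its derivatives are bounded by $\min\{1,2/|y|\}$. Leibniz's rule then gives $|b^{(l)}|\le\Omega^lw$ for all $l\ge0$.

Let $Z$ be a standard complex Gaussian vector, let $\sigma^2=t^2/\psi$, and let $\pi$ be the law of $\sigma Z$. The generating function of the Hermite polynomials $He_\alpha$ gives

$$\int_FK(a,x+\sigma Z)\,\gamma(da)=\sum_{j,l\ge0}\frac{(-\sigma\Omega^2\,x\cdot Z)^j}{j!}(\sigma\Omega)^lH_{jl},$$

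where

$$H_{jl}=\sum_{|\alpha|=l}\langle f_{jl},He_\alpha\rangle_\gamma\frac{Z^\alpha}{\alpha!},\qquad f_{jl}(a)=1_F(a)\,\Omega^{-2j-l}\,b^{(2j+l)}(a\cdot x).$$

The monomials $Z^\alpha$ are orthogonal, with squared norm $\alpha!$. So $\|H_{jl}\|_2$ is the norm of the Hermite component of degree $l$ of $f_{jl}$.

For $p\ge2$, real Gaussian polynomials of degree $l$ satisfy $\|\cdot\|_p\le(p-1)^{l/2}\|\cdot\|_2$ (hypercontractivity; Janson, 1997, Chapter 5). Put $I=\int_Fw(a\cdot x)\,\gamma(da)$. By duality,

$$\|H_{jl}\|_2\le q^{l/2}\|f_{jl}\|_{q/(q-1)}\le q^{l/2}I^{1-1/q}.$$

A second application gives $\|H_{jl}\|_{t^2}\le2(t^2q)^{l/2}I^{1-1/q}$.

Since $\sigma^2\Omega^2t^2q=4/t$, the variable $\sum_{j,l}(\sigma\Omega)^l|H_{jl}|/j!$ has $L^{t^2}$ norm at most $4eI^{1-1/q}\le4e^2(I+e^{-q})$. It therefore exceeds the right side of (3) with probability at most $e^{-t^2}$. Also $|\sigma\Omega^2x\cdot Z|\le1$ with probability $1-o(1)$, because $\sigma^2\Omega^4=16L^{105}/n$.

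So (3) holds for the whole family at $z=x+\sigma Z$ with probability at least $1/2$. The density of $x+\sigma Z$ relative to $\pi$ has second moment $e^{2/\sigma^2}$. The Cauchy–Schwarz inequality completes the proof. $\diamond$

**Lemma 3.** *Fix $\theta_1,\dots,\theta_T\in B$, and condition on all of them lying in $P$. An algorithm asks adaptively whether $y_1,\dots,y_Q\in B$ lie in $P$. Call $y_s$ remote if $y_s\in P$, $|y_s|\ge1-t^{-2}$, and $|y_s-\theta_j|>d$ for all $j$. Except with negligible probability, the remote queries are covered by at most $J=CQL^{140}/n^2$ balls of radius $6d$.*

Proof - We may fix the random choices of the algorithm.

*Cells.* We answer a query $y$ by testing $a_i\cdot y\le t$ for $i=1,2,\dots$ until the first failure. Given the outcomes so far, the $a_i$ are independent, and $a_i$ has law $\gamma$ conditioned on a *cell* $F_i$. Initially every cell equals $F_0=\{a:a\cdot\theta_j\le t\text{ for all }j\}$.

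Put $p_0=\bar\Phi(t)e^{-L^2/64}$. If one outcome of a test has conditional probability below $p_0$, we skip the test and declare the other outcome. This changes the answers with probability at most $QMp_0$, which is negligible. We study the modified run.

Before its first failure, an index has a cell of measure at least $1-(T+Q)\bar\Phi(t)\ge1/2$. That failure therefore comes from a performed test, and it leaves a cell of measure at least $p_0/2$.

Call an index *heavy* if $\gamma(F_i)<e^{-q/4}$. There are at most $(M+1)^Q\le e^{Qt^2}$ transcripts, and each has probability $\prod_i\gamma(F_i)/\gamma(F_0)$. Hence, except with probability $e^{-Qt^2}$,

$$\text{at most }10Qt^2/q\text{ indices become heavy.}\tag{4}$$

*A martingale.* Fix $s\le Q$ and $z\in\mathbb C^n$, and write $\kappa(F)=\gamma(F)^{-1}\mathrm{Re}\int_FK(a,z)\,\gamma(da)$. Let $F_i'$ follow $F_i$ until index $i$ is *frozen*, and keep it fixed afterwards. The index is frozen just after the first of these two events:

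- it becomes heavy;
- it fails for the first time, at a query $y_{s'}$ with $s'<s$ or $|y_{s'}-y_s|>2d$.

Define

$$\mathcal M_s(z)=\prod_{i\le M}\frac{1-\kappa(F_i')/(4C_1)}{1-\kappa(F_0)/(4C_1)}.$$

We stop this process before any performed test of an unfrozen index that could produce a cell with $|\kappa|>2C_1$. If $|\kappa(F_0)|>2C_1$, we set it equal to one.

Each test changes at most one factor and preserves its conditional mean. So $\mathcal M_s(z)$ is a positive martingale of mean one, and so is $\int\mathcal M_s\,d\pi$. Except with probability $Qe^{-L^2}$,

$$\int\mathcal M_s\,d\pi\le e^{L^2}\quad\text{for all }s\text{ and at all times.}\tag{5}$$

*Heavy indices near a remote query.* Fix a run that satisfies (4) and (5). Let $y$ be a remote query, let $x=y/|y|$, and let $s$ be the first index with $|y_s-y|\le d$. Any point farther than $d$ from $y$ is farther than $d/2$ from $x$.

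Apply Lemma 2 to $F_0$, to $F_0^c$, and to both possible cells of every performed test. Let $z$ satisfy (3) for these sets. Cells that an unfrozen index can produce have measure at least $p_0e^{-q/4}\ge e^{-q/2}$. They have $|\kappa|\le2C_1$, so $\mathcal M_s(z)$ is never stopped.

By (2), the integral of $w(a\cdot x)$ over $F_0^c$ is at most $T\bar\Phi(t)e^{-L^2/32}+4^{-t^2}$. It follows that $\kappa(F_0)\ge\mu/2$.

Just after $y$ is answered, the indices are of three kinds.

1. An unfrozen index has $a_i\cdot y\le t$ except with conditional probability $p_0$, and this inequality implies $a_i\cdot x\le t+2/t$. So $|\kappa(F_i')|\le Cp_0$, and the sum over these indices is negligible.
2. At most $Q$ indices were frozen at their first failure. That failure occurred farther than $d$ from $y$. By (2) and $\gamma(F_i')\ge p_0/2$, each has $|\kappa(F_i')|\le Ce^{-L^2/64}$.
3. The remaining $N_y$ indices are heavy, and they first failed within $3d$ of $y$. Each has numerator at least $1/2$.

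Integrating over these $z$, we obtain from (5) that

$$e^{L^2}\ge\tfrac18\,e^{-2\psi/t^2}\,2^{-N_y}\,e^{M\mu/(8C_1)}.$$

Since $M\mu\ge\psi/(Ct)$, this gives $N_y\ge\psi/(Ct)$.

Remote queries more than $6d$ apart have disjoint sets of indices of the third kind. By (4), a maximal separated family has at most $CQt^3/(q\psi)=J$ members. $\diamond$

### 5.2 Fields whose type cannot be seen locally

Put $u_0=L$ and $\alpha_0=1-rL^{-6}$. For $1\le p\le r$, put $u_p=pL^7$ and $\alpha_p=L^{-6}$. Let the $G_p$ be independent centered Gaussian fields on $\mathbb R^n$, with covariances $e^{-u_p|x-x'|^2}$. A *field of type* $j\in\{0,\dots,r\}$ is

$$G=-jL+\sum_{p=0}^r\sqrt{\alpha_p}\,G_p.$$

Let $l_p=\prod_{p'\ne p}u_{p'}/(u_{p'}-u_p)$ be the Lagrange weights for extrapolation to $u=0$. They sum to one. Moreover $l_p=O(L^{-6})$ for $p\ge1$, and $l_1<0$. Define $v$ by $1/v=\sum l_p^2/\alpha_p$. Then

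$$L^{-6}\le1/v-1=\sum_p(l_p-\alpha_p)^2/\alpha_p\le CL^{-6}.$$

Given a point $\theta$, set

$$f(x)=\sum_pl_pe^{-u_p|x-\theta|^2},\qquad\xi=v\sum_p\frac{l_p\,G_p(\theta)}{\sqrt{\alpha_p}}.$$

Then $\xi\sim N(0,v)$ and $\mathrm{Cov}(\xi,G(x))=vf(x)$. So $G^\circ=G+jL-\xi f$ is independent of $\xi$, and its law does not depend on $j$. With $Y=\xi-jL$, we call $(G^\circ,Y)$ the *mark* of the field at $\theta$.

Since $f(\theta)=1$, we have $G(\theta)=G^\circ(\theta)+Y$. The Lagrange remainder gives $|1-f(x)|\le(L^7|x-\theta|^2)^{r+1}$. Hence

$$|G(x)-G^\circ(x)-Y|\le|\xi|L^{-r}\quad\text{for }|x-\theta|\le2d.\tag{6}$$

Let $\nu_0$ be the sum over $j$ of the law of a field of type $j$, multiplied by $\psi L\binom rje^{(j+1)^2L^2/(2v)}$. Let $\nu_1=(1+(-1)^j\delta)\nu_0$, where $\delta=o(1)$ is chosen below. Under hypothesis $i\in\{0,1\}$, the fields form a Poisson process of intensity $\nu_i$, independent of $P$. We record three consequences of the Gaussian formulas.

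- **F1.** The total mass of $\nu_0$ is at most $e^{CL^2}$. The value $G(x)$ has intensity at most $C\psi Le^{-(u^2-L^2)/2}$ at $u\ge L-2/L$, and at least $\psi L/C$ on $[L,L+3/L]$. In particular $\nu_0\{G(x)>L-2/L\}\le C\psi$.
- **F2.** If $|x-x'|\le7d$, the increment has variance at most $CL^{-7}$. So $\nu_0\{|G(x)-G(x')|>L^{-2}/2\}$ is negligible.
- **F3.** If $|x-x'|\ge1/8$, the correlation is negligible. By (2), so is $\nu_0\{G(x)>L-2/L,\ G(x')>L-2/L\}$.

Fix two smooth functions with bounded derivatives of orders one to three. The function $\varphi_0$ is convex, vanishes on $(-\infty,0]$, and has $\varphi_0(1)\ge1$. The function $\chi_0$ is concave, nondecreasing, at most $2$, and equal to the identity on $(-\infty,1]$. Put $\varphi(u)=L\varphi_0(L^2(u-L))$ and $\chi(u)=L^{15}\chi_0(u/L^{15})$. Define

$$\Gamma_G(x)=\varphi\big(\chi(G(x))+L^{31}(|x|^2-1)\big),\qquad S=\sum_G\Gamma_G,\qquad U(x)=\frac n8|x|^2+S(x).$$

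Every $\Gamma_G$ vanishes where $|x|^2\le1-2L^{-16}$. On $B$, it also vanishes where $G\le L$.

**Lemma 4.** *Under $\nu_0$, the conditional mean of $(-1)^j$ given the mark at $\theta$ is $\zeta(Y)=\tanh^r\{L(Y-L)/(2v)\}$. The number $b_0=\int_{G(\theta)>L}\zeta(Y)\,d\nu_0$ does not depend on $\theta$ and is at least $\psi/C$. If $1-L/n\le|\theta|\le1$, then*

$$\int_{G(\theta)>L-L^{-2}}e^{-\Gamma_G(\theta)}\zeta(Y)\,d\nu_0\le C\psi L^{-r}.\tag{7}$$

Proof - Given $Y$, type $j$ has weight proportional to $\binom rje^{-jL(Y-L)/v}$. The binomial theorem gives $\zeta$. Stationarity shows that $b_0$ does not depend on $\theta$.

Given the type and a value $G(\theta)\in[L-1,2L]$, the variable $G^\circ(\theta)$ is Gaussian with mean $O(L^{-5})$ and variance $O(L^{-6})$. By F1, the fields with $G(\theta)>L-L^{-2}$ therefore satisfy $|Y-G(\theta)|\le L^{-2}$ and $|\xi|\le CL$, outside a set of negligible mass.

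The values in $[L+2/L,L+3/L]$ now give $b_0\ge\psi/C$. In (7), the values above $L+2L^{-2}$ have $\Gamma_G(\theta)\ge L$, and their contribution is negligible. The others have $|Y-L|\le3L^{-2}$, so $\zeta(Y)\le(2/L)^r$. $\diamond$

We choose $\delta=5\varepsilon/b_0$.

The individual terms $\Gamma_G$ are not convex, so the convexity of $U$ needs an argument. Let

$$B'=\{|x|^2<1+L^{-32}\},\qquad U_*=\frac n8+\frac n{L^{16}},\qquad\mathcal O=\{x\in B':U(x)<U_*\}.$$

**Lemma 5.** *Under either hypothesis, the following hold with probability $1-o(1)$. The set $\mathcal O$ is convex, $\nabla^2U\succeq I$ on $\mathcal O$, and the derivatives of $U$ of orders one to three have operator norm at most $n^6$ on $B'$.*

Proof - The derivatives of a field up to order four have variances at most $CL^{22}$. By Dudley's bound and Gaussian concentration, with probability $1-o(1)$ all the $e^{O(L^2)}$ fields and their first three derivatives have norm at most $n$ on $B'$.

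For a point $x$ and a unit vector $e$, put $R_G=1+(\partial_eG(x))^2+(\partial_e^2G(x))^2$. Given the type and $G(x)=u\ge L-2/L$, these two derivatives are Gaussian with means $O(Lu)$ and variances $O(L^8)$. By F1 and the Poisson exponential formula,

$$E\exp\Big(L^{-9}\sum_{G(x)>L-2/L}R_G\Big)\le e^{C\psi}.$$

Take a union bound over a net of pairs $(x,e)$ with mesh $n^{-3}$ and size $e^{Cn\log n}$. With probability $1-o(1)$,

$$\sum_{G(x)>L-1/L}R_G\le nL^{10}\quad\text{for all }x\in B'\text{ and all }e.\tag{8}$$

Only these fields contribute to the derivatives of $S$ at $x$. There are at most $nL^{10}$ of them, which gives the bound $n^6$.

Suppose $x\in B'$ and $U(x)\le U_*$. Either $S(x)=0$ or $|x|^2>1-2L^{-16}$, and in both cases $S(x)\le2n/L^{16}$. We have $\varphi'\le CL^3$, $(\varphi')^2\le2\varphi\sup\varphi''\le CL^5\varphi$, $0\le\chi'\le1$ and $\chi''\ge-CL^{-15}$. Dropping nonnegative terms and using (8),

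$$\partial_e^2S\ge-\sum_G\varphi'|\partial_e^2G|-CL^{-15}\sum_G\varphi'(\partial_eG)^2\ge-C\sqrt{L^5S\cdot nL^{10}}-\frac{Cn}{L^2}=-o(n).$$

So $\nabla^2U(x)\succeq I$.

The same Cauchy–Schwarz bound shows that the radial derivative of $U$ is positive at every such $x\ne0$. Hence $\mathcal O$ is star-shaped, and in particular connected.

Fix $x\in\mathcal O$. The set of $y$ with $[x,y]\subset\mathcal O$ is open. It is also closed in $\mathcal O$, because $U\le\max\{U(x),U(y)\}$ on each such segment. So it is all of $\mathcal O$. $\diamond$

### 5.3 From exact to approximate evaluations

Exact values of $U$ could reveal the types by analytic continuation. We prevent this by replacing $U$ with a randomly perturbed polyhedral function.

Let $\tau=\rho^{5/2}$ and $U^\dagger(p)=\sup_{x\in\mathcal O}\{p\cdot x-U(x)\}$. For each slope $p\in\tau\mathbb Z^n$ with $|p|\le2n^6$, let $E_p$ be an independent standard exponential variable. Define

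$$V(x)=\max_p\{p\cdot x-U^\dagger(p)-\tau\log E_p\},\qquad g=e^{-V}\,1_{\{V\le U_*-5\}}\,1_{B\cap P}.$$

The function $g$ is log-concave. It is our target.

**Lemma 6.** *Suppose that $U$ has the properties in Lemma 5.*

1. *With probability $1-o(1)$, $|V-U|\le3\tau n^2$ on $\mathcal O$, and $g=0$ wherever $U>U_*-3$.*
2. *Any $T+Q$ adaptive evaluations of $g$ in $B\cap P$ can be simulated, with total variation error $o(1)$, from values of $U$ that are accurate to $n^2\rho^3$. The simulator does not see the $E_p$. For each query it requests $O(n^2)$ values, all within distance $\rho$ of the query.*

Proof - There are at most $e^{n^2}$ slopes, so with probability $1-o(1)$ all of them have $|\log E_p|\le2n^2$. For $y\in\mathcal O$, call $U(y)-p\cdot y+U^\dagger(p)\ge0$ the *gap* of $p$. The slope nearest to $\nabla U(y)$ has gap at most $3\tau\sqrt n$. This gives $|V-U|\le3\tau n^2$, and shows that the maximizing slope has gap at most $5\tau n^2$.

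If $y\in B$ and $U(y)>U_*-3$, some point of $[0,y]$ has $U=U_*-3$. Convexity of $V$ then gives $V(y)\ge U_*-4$. This proves part 1.

The simulator answers zero if the reported value of $U(y)$ exceeds $U_*-2$. Otherwise the ball $B(y,\rho)$ lies in $\mathcal O$. Finite differences with step $\rho/2$ give a quadratic $\tilde U$ with $|\tilde U-U|\le n^8\rho^3$ on this ball.

Let $\tilde U^\dagger(p)$ be the maximum of $p\cdot x-\tilde U(x)$ over the ball. Call $p$ a *candidate* if $\tilde U(y)-p\cdot y+\tilde U^\dagger(p)\le6\tau n^2$. The maximizing slope is a candidate.

For any candidate, a step of length $\sqrt\tau$ in the direction $p-\nabla U(y)$ shows that $|p-\nabla U(y)|\le n^6\sqrt\tau\le\rho/2$. By strong convexity, the supremum defining $U^\dagger(p)$ is then attained in the ball. So $|\tilde U^\dagger(p)-U^\dagger(p)|\le n^8\rho^3$.

The variables $Y_p=E_pe^{U^\dagger(p)/\tau}$ are independent exponentials with rates $e^{-U^\dagger(p)/\tau}$, and

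$$V(y)=-\tau\log\min_pY_pe^{-p\cdot y/\tau}.$$

The simulator takes this minimum over the candidates. It generates each $Y_p$ at first use, with the rate computed from $\tilde U^\dagger$. These rates have relative error at most $Cn^8\sqrt\rho$.

Compare this with the same procedure run at the true rates, and let both reveal the minimizing slope. Given a common past, each unrevealed $Y_p$ is a known lower bound plus an independent exponential. The next answer is thus determined by the first ring among exponential clocks with known starting times.

Split each pair of corresponding clocks into a common clock at the smaller rate and an excess clock. The first ring comes from an excess clock with probability at most $Cn^8\sqrt\rho$. Summing over the queries gives $o(1)$. $\diamond$

### 5.4 The constants and the draws

Let $g_*=e^{-U}1_{B\cap P}$ and $c_*=\int g_*$. Under hypothesis $i$, put $\bar g_i=Eg_*$ and $\bar c_i=\int\bar g_i$.

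In the *planted experiment*, the draws $\theta_1,\dots,\theta_T$ are generated first, independently from $\bar g_i/\bar c_i$. Given the draws, $P$ is conditioned to contain them. Independently of $P$, the fields are the union of independent Poisson processes $\Pi_1,\dots,\Pi_T,\Pi_\infty$. The process $\Pi_k$ has intensity

$$1\{G(\theta_k)>L-L^{-2}\}\,e^{-\Gamma_G(\theta_k)}\,\nu_i(dG).$$

The process $\Pi_\infty$ has intensity $\nu_i$ restricted to $\{\max_kG(\theta_k)\le L-L^{-2}\}$. The $E_p$ are independent of everything else.

**Lemma 7.**

1. *We have $\bar c_0/\bar c_1=e^{5\varepsilon}(1+o(\varepsilon))$. The two laws of the planted draws are at total variation distance $o(1)$. With probability $1-o(1)$, the planted draws have norms at least $1-L/n$ and are at least $1/2$ apart.*
2. *Under hypothesis $i$, with probability $1-o(1)$, we have $c=\bar c_i(1+o(\varepsilon))$ and $g(\cdot/(2\sqrt n))\in\mathcal L_n(2)$.*
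3. *Generating the target and then drawing from $g/c$ is within $o(1)$, in total variation, of the planted experiment.*

Proof - For $x\in B$,

$$-\log\bar g_i(x)=\frac n8|x|^2-M\log\{1-\bar\Phi(t/|x|)\}+\int(1-e^{-\Gamma_G(x)})\,d\nu_i.$$

The last two terms are nondecreasing functions of $|x|$. They are at most $C\psi$, and their derivatives are at most $C\psi L^{34}=o(n)$. The whole derivative therefore lies in $[0,n/2]$.

In polar coordinates, a planted draw thus has $\Pr\{1-|\theta|>u\}\le3e^{-nu/3}$. By rotation invariance, two planted draws are closer than $1/2$ with probability at most $e^{-n/C}$.

For $1-L/n\le|x|\le1$, Lemma 4 gives

$$\log\frac{\bar g_0(x)}{\bar g_1(x)}=\delta\int_{G(x)>L}(1-e^{-\Gamma_G(x)})\,\zeta(Y)\,d\nu_0=5\varepsilon+O(L^{-r}).$$

This proves part 1.

Take at most $\max(T,2)$ points $x_k\in B$ that are at least $1/2$ apart. By (2) and F3, the expected number of half-spaces or fields that act on two of them is negligible. Applying inclusion–exclusion in the binomial and Poisson formulas shows that

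$$E\prod_kg_*(x_k)=(1+\text{negligible})\prod_k\bar g_i(x_k).\tag{9}$$

For two arbitrary points, the same ratio is at most $e^{C\psi}$. Close pairs therefore contribute a fraction at most $e^{C\psi-n/C}$ to $Ec_*^2$. By Chebyshev's inequality, $c_*/\bar c_i-1$ is negligible, except with negligible probability.

On $B\cap\{U>U_*-6\}$ we have $S\ge n/(2L^{16})$, which is much larger than $\psi$. The integral of $g_*$ over this set is thus a negligible fraction of $\bar c_i$. By Lemma 6, $\|g-g_*\|_1\le C\tau n^2\bar c_i$ with probability $1-o(1)$. This gives the claim about $c$.

If $N\sim\gamma$, then $N/(2\sqrt n)$ lies in $P\cap\frac34B$ with probability $1-o(1)$. On that set $g\ge e^{-n}\sup g$. Markov's inequality and the fact that $g$ is supported in $B$ complete part 2.

For part 3, we may draw from $g_*/c_*$ instead of $g/c$, at a total variation cost of $o(1)$. Compare this with drawing from $\bar g_i/\bar c_i$ and then tilting the law of the target by $\prod_kg_*(\theta_k)$. The ratio of the two joint densities is

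$$\Big(\frac{\bar c_i}{c_*}\Big)^T\,\frac{E\prod_kg_*(\theta_k)}{\prod_k\bar g_i(\theta_k)}.$$

By (9), it is $1+o(1)$ when $c_*$ is concentrated and the draws are separated. This event has probability $1-o(1)$ under the first law, by the estimates above.

Tilting conditions $P$ on containing the draws, and it multiplies $\nu_i$ by $\prod_ke^{-\Gamma_G(\theta_k)}$. By F3, this intensity differs by a negligible mass from the sum of the intensities of $\Pi_1,\dots,\Pi_T,\Pi_\infty$. $\diamond$

### 5.5 Proof of Theorem 3

Suppose that an estimator with $Q$ further evaluations has the stated accuracy. We apply it to the rescaled target. By Lemma 7, its output identifies the hypothesis in the planted experiment with probability at least $2/3-o(1)$, under each hypothesis. We show that the two laws of the output are at total variation distance $o(1)$.

By part 1 of Lemma 7, we may condition on a common set of separated draws with norms at least $1-L/n$.

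*An approximate oracle.* Queries outside $B\cap P$ receive the answer zero. All other queries, including those at the draws, go to the simulator of Lemma 6. A request at $x$, made for a query $y$, is answered as follows.

- If $|y|<1-t^{-2}$, return $U(x)=n|x|^2/8$.
- If $y$ is remote, *disclose* every field of $\Pi_\infty$ with $G(x)>L-L^{-2}$. Also disclose all of $\Pi_k$ if $|y-\theta_k|<1/5$. Disclosure reveals the type and the whole function. Return $n|x|^2/8$ plus the sum of $\Gamma_G(x)$ over all fields disclosed so far.
- Otherwise $|y-\theta_k|\le d$ for exactly one $k$. Return the same expression, plus one term for each undisclosed field of $\Pi_k$. This term is $\Gamma_G(x)$ with $G(x)$ replaced by $G^\circ(x)+Y+\rho^3N$. Here the mark is taken at $\theta_k$, and $N$ is a fresh standard normal variable.

*The answers are accurate.* There are polynomially many requests. With probability $1-o(1)$, each $\Pi_k$ has at most $C\psi$ fields, all these fields have $|\xi|\le CL$, and all the noise variables have $|N|\le L$. By (6) and $\varphi'\le CL^3$, the replaced terms then cause an error below $n^2\rho^3$.

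It remains to show that the omitted fields vanish at $x$. A field with $\Gamma_G(x)>0$ has $G(x)>L-L^{-2}/2$.

An undisclosed field of $\Pi_\infty$ can therefore contribute only in the third case, and only if $G(x)-G(\theta_k)>L^{-2}/2$. Given the past, these fields form a Poisson process of intensity at most $\nu_i$. By F2, the event has negligible probability.

An undisclosed field of $\Pi_k$ is omitted, in the last two cases, only when $|x-\theta_k|\ge1/6$. Fix such a field. Condition on its type, on $Y$, on $G^\circ(\theta_k)$, and on all randomness unrelated to it. This fixes the tilt in its intensity, so $G^\circ$ is a Gaussian field conditioned on $G^\circ(\theta_k)$. The run has seen only polynomially many noisy values of $G^\circ$, all within $2d$ of $\theta_k$.

Consider the vector formed by $G^\circ(\theta_k)$ and these noisy values. Its covariance matrix has an inverse of polynomial norm, because the noise has variance $\rho^6$ and $\mathrm{Var}\,G^\circ(\theta_k)=1-v\ge L^{-6}/2$. With probability $1-o(1)$, all such vectors have entries at most $n^2$. Their covariances with $G^\circ(x)$ are negligible, by F3 and because $f(x)$ is negligible.

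Gaussian regression now shows that $G^\circ(x)$ has negligible conditional mean and conditional variance at most one. Since $G(x)\le G^\circ(x)+1$, the field contributes with probability at most $\bar\Phi(L-3)$.

A union bound shows that all answers are accurate with probability $1-o(1)$. By Lemmas 5, 6 and 7, the simulated run is within $o(1)$ of the actual one.

*The answers carry little information.* Given the draws, $P$ is independent of the fields and of all auxiliary randomness. The draws are known to lie in $P$, so Lemma 3 applies to the $Q$ further queries.

We stop the run at the outset if some $\Pi_k$ has more than $C\psi$ fields. We also stop it before serving a query that would make the remote queries impossible to cover by $J$ balls of radius $6d$. Stopping has probability $o(1)$ under either hypothesis.

We bound the Kullback–Leibler divergence between the two stopped runs by the chain rule. For this purpose we reveal $P$, the auxiliary randomness, and all marks in $\Pi_1,\dots,\Pi_T$. The run is then determined by the successive disclosures.

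For Poisson processes of intensities $(1+a)\nu$ and $\nu$, the divergence is at most $\int a^2d\nu$. There are three contributions.

1. The intensities of the marks have ratio $1+\delta\zeta(Y)$. By (7), the marks contribute at most $CT\delta^2\psi L^{-r}$.
2. By F1 and F2, the requests near one covering ball explore a part of $\Pi_\infty$ of mass at most $C\psi$. These disclosures contribute at most $C\delta^2\psi J$.
3. Each covering ball comes within $1/5$ of at most one draw, so at most $C\psi J$ fields of the $\Pi_k$ are disclosed. A field is determined by its mark and its type. Given the marks, the types are independent, and their probabilities under the two hypotheses have ratio $1+O(\delta)$. These disclosures also contribute at most $C\delta^2\psi J$.

Since $\delta\le C\varepsilon/\psi$, the total divergence is at most

$$\frac{C\varepsilon^2}{\psi}(TL^{-r}+J)\le o(1)+\frac{C\varepsilon^2QL^{175}}{n^3}=o(1).$$

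Pinsker's inequality gives the contradiction. $\diamond$

## 6 Connections with other recent solutions

**Bridge sampling.** The optimal bridge of Meng and Wong (1996) has finite asymptotic variance whenever a proposal overlaps the target. It is a ratio of two averages. Theorem 1 gives a single bounded and unbiased weight, and it needs no proposal. It gives no bound on $A^2$ that is uniform in $g$.

**Annealing.** The order of the cost in Theorem 2 is that of Cousins and Vempala (2018) and Kook and Vempala (2025). The theorem adds the exact harmonic mean form and a bound on the variance. Liu et al. (2026) prove a nearly cubic lower bound for the different task of centering and whitening a convex body, also with Gaussian polytopes. A polynomial posterior sample solves that task without any evaluation. Theorem 3 shows that the normalizing constant behaves differently.

**Sources of the lower bound.** The product cells in Lemma 3 follow Rademacher and Vempala (2008) and Vempala (2026). Averaging martingales over a parameter is the classical method of mixtures. Two Poisson deletion processes with matching profiles appear in Eldan (2011); here the matching must also survive adaptive evaluations around every draw. The last step of Lemma 5 is the argument of the Tietze–Nakajima theorem. The perturbation in Lemma 6 is the Gumbel-max construction (see Maddison et al., 2014).

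**Scope.** Theorem 3 covers inflated, truncated and learned harmonic means, bridge sampling, and any other method based on independent draws and density values. It is a worst-case statement for polynomially many draws, and it does not allow gradient evaluations. We do not know whether its factor $n^{-\eta}$ can be replaced by a power of $1/\log n$.
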